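# How Many Edges Can A Graph Hide From Its Harmonic Spectrum?

Claude

*Autonomous unpublished manuscript*

## Abstract

The harmonic spectrum of a graph is the multiset of its effective resistances. It underlies the FGSD graph features of Verma and Zhang, who state that it determines the number of edges. We show that it does not, and we find how large the discrepancy can be. If two graphs on $N$ vertices have the same harmonic spectrum and average degrees $\bar d$ and $\bar d'$, then $\bar d'^{\,3}\le N(\bar d+1)^2$. This bound is asymptotically attained, including its constant, whenever $\bar d\to\infty$ and $\bar d=o(N)$. A planar graph can have exactly the same spectrum as a graph with $\Omega(N^{4/3})$ edges, and the same gap in edge count occurs among $k$-connected graphs for every fixed $k$. We also show that the only invariants that add over blocks and can be read from the spectrum are the multiples of $N-1$.

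## 1 Introduction

Verma and Zhang [1] represent a graph by the multiset $\mathcal R$ of its pairwise spectral distances, and classify graphs using the histogram $\mathcal F$ of $\mathcal R$. From their family of graph spectral distances (FGSD) they select the harmonic distance, also called effective resistance. The matrix of resistances determines the graph. The multiset forgets which pair carries which value, so one wants to know what survives.

Their Theorem 2 asserts that the number of edges survives. Its proof uses the fact that resistances decrease when an edge is added. This settles the case where one graph is a spanning subgraph of the other, but it does not compare two unrelated graphs. The assertion is in fact false: Section 7 gives two graphs on 137 vertices with the same spectrum, one with 227 edges and one with 252. We therefore ask:

*How different can the sizes of two graphs be if their harmonic spectra are identical?*

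The answer is best stated using the cycle rank $c=m-N+1$ of a graph with $N$ vertices and $m$ edges. Let $M(N,c)$ be the largest cycle rank of a graph that shares its spectrum with some $N$-vertex graph of cycle rank at most $c$. **Our results are as follows.**

- $M(N,c)=\Theta(\min\{c^2,(Nc)^{2/3}\})$ for all $N$ and $c$.
- $M(N,c)=(2^{-1/3}+o(1))(Nc)^{2/3}$ when $c/\sqrt N\to\infty$ and $c=o(N^2)$.
- The gap between $O(N)$ and $\Omega(N^{4/3})$ edges occurs with the sparser graph planar. It also occurs with both graphs $k$-connected.
- Any finitely many graphs of the same order can be given the same spectrum by attaching the same planar blocks to each.

## 2 Related Work

Earlier work falls into three groups. The first constructs different graphs with the same multiset of resistance distances [2], usually called the *resistance spectrum*. Baxter and Rickard found such pairs in 1999; see [3]. The closest work to ours is that of Xu, Zhou and Pan [4], who obtain arbitrarily large families. One of their constructions redistributes pendant pieces according to two partitions with equal sums of squares. Our switches build on that idea, but we make the spectrum change by a prescribed amount, in order to cancel a difference created elsewhere. We know of no earlier pair with different numbers of edges.

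The second group proves that particular graphs are determined by their spectra. For example, Wang [6] proved this for complete bipartite graphs, as conjectured by Liu, Pan, Jin and Li [5]. Like those papers, our upper bounds start from Foster's identity [7] and a degree bound for resistances [8].

The third group supplies tools. Generating polynomials of distances are standard for homometric sets [9], and exchanging rooted branches goes back to Schwenk [10]. Realizing a resistance by the Euclidean algorithm is classical. Chan, Kontorovich and Pak [11] prove much finer planar realization results than we need.

## 3 Graph Harmonic Spectrum and Rooted Graphs

**Setup and Notation**: Graphs are finite, simple, unweighted and connected. The FGSD distance for $f(\lambda)=1/\lambda$ is
$$R(x,y)=(e_x-e_y)^TL^+(e_x-e_y),$$
where $L$ is the Laplacian. The spectrum $\mathcal R(G)$ is the multiset of these rational numbers over unordered pairs of distinct vertices. Two graphs are *equivalent* if their spectra agree. Equivalent graphs have the same order, and the same histogram at every binwidth.

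Resistances add across a cut vertex. In $K_d$ they all equal $2/d$. In $K_{2,d}$ they equal $2/d$ within the side of size two, $1$ within the other side, and $\frac12+\frac1{2d}$ across an edge.

**Gluing**: For a graph $H$ with root $o$, define polynomials with rational exponents by
$$P_H=\sum_{\{x,y\}}z^{R(x,y)},\qquad q_H=\sum_{x\ne o}z^{R(o,x)}.$$
Write $H+K$ for the result of identifying the roots of $H$ and $K$, and $aH$ for a sum of $a$ copies. The one-vertex graph is $0$, and $E=K_2$. A *stem* $T$ of length $t$ is a rooted graph with a marked *tip* at resistance $t$ from the root. For $t=0$ we use the one-vertex graph. The graph $T[X]$ is obtained by identifying the root of $X$ with the tip of $T$. Then
$$q_{H+K}=q_H+q_K,\qquad P_{H+K}=P_H+P_K+q_Hq_K,\qquad q_{T[X]}=q_T+z^tq_X.\tag{1}$$
Both operations preserve planarity and add cycle ranks.

**Matched Pairs**: A pair $(X,X')$ *represents* the polynomial $q_X-q_{X'}$. It is *matched* if it represents zero, and then its *defect* is $P_X-P_{X'}$. We add pairs componentwise. By (1), a sum of matched pairs is matched, and their defects add. Reversing a pair changes signs. Replacing $(X,X')$ by $(T[X],T[X'])$ multiplies the represented polynomial by $z^t$.

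**The Switch**: For a stem $T$ of length $t$, put
$$U=T[X+Y]+T[X'+Y'],\qquad U'=T[X+Y']+T[X'+Y].$$
These graphs are matched and have the same blocks. Only pairs of non-root vertices from two different pieces among $X,X',Y,Y'$ contribute to the defect. Such a pair is $2t$ farther apart when its pieces lie on different stems. Hence
$$P_U-P_{U'}=(1-z^{2t})(q_X-q_{X'})(q_Y-q_{Y'}).\tag{2}$$

The theorems below are proved in the Supplementary Material.

## 4 Non-Uniqueness of Graph Harmonic Spectrum

**Theorem 1 (Completion to a Common Spectrum)** *Let $A_1,\dots,A_p$ be rooted graphs of the same order. There are planar rooted graphs $W_1,\dots,W_p$, all with the same multiset of blocks, such that the graphs $A_i+W_i$ are equivalent.*

**Implications**: Suppose a real graph invariant $\iota$ adds over blocks and is determined by $\mathcal R$. Applying the theorem to a graph $A$ of order $N$ and a star gives $\iota(A)=(N-1)\iota(K_2)$. So the spectrum does not determine the number of edges, triangles or bridges. Taking logarithms shows that it does not determine the number of spanning trees either. The same application shows that every graph is an induced subgraph of a graph equivalent to a planar one.

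## 5 Stability of Edge Count Under Graph Harmonic Spectrum

The spectrum still restricts the number of edges.

**Theorem 2 (Edge Bounds for Equivalent Graphs)** *Let $G,G'$ be equivalent graphs of order $N$, with edge counts $m,m'$, average degrees $\bar d,\bar d'$ and cycle ranks $c,c'$. For every $0<\eta<1/3$,*
$$\text{(a)}\ \ \bar d'^{\,3}\le N(\bar d+1)^2,\qquad \text{(b)}\ \ m'\le\frac12\Big(\frac{2Nc}{1-3\eta}\Big)^{2/3}+\frac N\eta,\qquad \text{(c)}\ \ c'\le32c^2.$$

**Implications**: The exponent has a simple explanation. A graph of average degree $d$ has $\Omega(Nd)$ pairs at resistance $O(1/d)$. An equivalent graph needs only about $\sqrt{Nd}$ vertices of degree about $d$ to supply that many close pairs. The next section shows that this saving is compatible with exact equality of the whole spectrum.

## 6 Sparse and Dense Graphs With the Same Harmonic Spectrum

**Theorem 3 (Planar Versus Dense)** *For all $d\ge3$ and $\ell\ge1$ there are equivalent graphs $G,G'$ of order $O(\ell d+\sqrt\ell\,d^2)$ such that $G$ is planar with cycle rank $O(\sqrt\ell\,d^2)$, while $G'$ has $\ell$ disjoint blocks $K_d$.*

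**Implications**: With $\ell=d^2$, a planar graph is equivalent to a graph with $\Omega(N^{4/3})$ edges, which is optimal by Theorem 2(a). With $\ell=1$, a planar graph is equivalent to one containing a clique of order $\Omega(\sqrt N)$.

**Theorem 4 (Sharp Edge Law)** *Uniformly for $0\le c\le\binom{N-1}2$,*
$$M(N,c)=\Theta\big(\min\{c^2,(Nc)^{2/3}\}\big).$$
*If $c/\sqrt N\to\infty$ and $c=o(N^2)$, then*
$$M(N,c)=\big(2^{-1/3}+o(1)\big)(Nc)^{2/3}.$$

**Implications**: Theorem 2(a) is asymptotically attained at every density with $\bar d\to\infty$ and $\bar d=o(N)$. The largest ratio between the edge counts of equivalent graphs is $\Theta(N^{1/3})$. Consequently, every estimate of $m$ computed from $\mathcal R$ or $\mathcal F$ is wrong by a factor $\Omega(N^{1/6})$ on some graph.

These constructions use cut vertices, but the phenomenon does not require them.

**Theorem 5 (Persistence Under High Connectivity)** *For every fixed $k\ge2$ and infinitely many $N$, there are equivalent $k$-connected graphs of order $N$, one with $O_k(N)$ edges and the other with $\Omega_k(N^{4/3})$ edges.*

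## 7 An Explicit Example

Put $y=z^{1/3}$. Let $A$ be $K_{2,3}$ rooted at a vertex of degree two, and let $A'=K_3+2E$. Both have $q=2y^2+2y^3$, and their defect is
$$(7y^2+3y^3)-(3y^2+2y^3+4y^5+y^6)=(1-y^3)(4y^2+y^3).$$
Take $T=K_4$, $X=K_6$, $Y=3K_6+K_6[K_6]$ and $X'=Y'=0$. Then $z^{2t}=y^3$, $q_X=5y$ and $q_Y=20y+5y^2$. By (2), the switch has exactly 25 times the defect above. Therefore
$$G=25A'+T[X+Y]+T\qquad\text{and}\qquad G'=25A+T[X]+T[Y]$$
are equivalent. Each has 137 vertices, but $G$ has **227** edges and $G'$ has **252**.

| $6R$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Pairs | 90 | 12 | 350 | 75 | 159 | 315 | 1275 | 1550 | 2515 | 1500 | 1225 | 250 |

Table 1: The common spectrum of $G$ and $G'$.

## 8 Conclusion

The harmonic spectrum does not determine the number of edges, and Theorem 4 gives the extent of the failure. The leading constant remains open when $c=O(\sqrt N)$ or $c=\Theta(N^2)$.

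Other members of FGSD can behave differently. The $f$-spectral distances sum to $N\sum_{i\ge1}f(\lambda_i)$. For $f(\lambda)=e^{-2t\lambda}$ with algebraic $t>0$, this sum determines the Laplacian eigenvalues by the Lindemann–Weierstrass theorem, and hence determines $m$. We do not know whether the biharmonic spectrum determines $m$.

## References

[1] S. Verma and Z.-L. Zhang. Hunt for the unique, stable, sparse and fast feature learning on graphs. *NIPS*, 2017.

[2] D. J. Klein and M. Randić. Resistance distance. *J. Math. Chem.* 12, 1993.

[3] E. W. Weisstein. Resistance-equivalent graphs. *MathWorld*.

[4] S.-A. Xu, H. Zhou and X.-F. Pan. A method for constructing graphs with the same resistance spectrum. *Discrete Math.* 348:114284, 2025.

[5] X.-Y. Liu, X.-F. Pan, Y.-Y. Jin and L.-C. Li. Characterization of complete bipartite graphs via resistance spectra. arXiv:2512.14195.

[6] G. Wang. A proof of the resistance spectrum conjecture for complete bipartite graphs. arXiv:2612.35805.

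[7] R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.

[8] D. Coppersmith, U. Feige and J. Shearer. Random walks on regular and irregular graphs. *SIAM J. Discrete Math.* 9, 1996.

[9] J. Rosenblatt and P. D. Seymour. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[10] A. J. Schwenk. Almost all trees are cospectral. *New Directions in the Theory of Graphs*, 1973.

[11] S. H. Chan, A. Kontorovich and I. Pak. Effective resistance in planar graphs and continued fractions. arXiv:2505.19168.

---

# Supplementary Material

Implied constants are absolute unless stated otherwise.

## 1 Proof of Theorem 1

**Lemma 1 (Stems)** *For positive integers $u,v$, there is a planar stem of length $u/v$ with at most $4(u+v/u)$ edges.*

**Proof**: Adding a unit edge in series changes a resistance $u/v$ to $(u+v)/v$. Adding one in parallel changes it to $u/(u+v)$. Reversing the subtractive Euclidean algorithm therefore builds $u/v$ as a series-parallel multigraph with at most $\max(u,v)$ edges. If $v>u$, fewer than $v/u$ subtractions bring $v$ into $[1,u]$, so $u+v/u$ edges always suffice. To make the graph simple, replace each edge by two parallel paths of length two. ∎

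Stems specified only by their length are taken from Lemma 1.

**Lemma 2 (Monomials)** *For positive integers $a,j$, the monomial $az^{1/j}$ is represented*

1. *by a planar pair with $O(aj)$ edges;*
2. *by a pair with $O(a+j)$ vertices;*
3. *by $(aE,0)$, if $j=1$.*

**Proof**: The pair $(T_1[X_1]+T_2,\ T_1+T_2[X_2])$ represents $z^{t_1}q_{X_1}-z^{t_2}q_{X_2}$, where $t_i$ is the length of $T_i$.

For part 1, root $K_{2,6j}$ on its side of size two and take
$$X_1=aK_{2,6j},\quad X_2=2ajK_4,\quad t_1=\tfrac2{3j},\quad t_2=\tfrac3{4j}.$$
Here $q_{X_1}=az^{1/(3j)}+6aj\,z^{1/2+1/(12j)}$ and $q_{X_2}=6aj\,z^{1/2}$, so the pair represents $az^{1/j}$.

For part 2, take
$$X_1=K_{4j+a},\quad X_2=K_{4j},\quad t_1=\frac{2j+a}{j(4j+a)},\quad t_2=\frac1{2j}.$$
The pair represents $(4j+a-1)z^{1/j}-(4j-1)z^{1/j}$. In both parts, Lemma 1 gives the size bound. Part 3 is immediate. ∎

**Lemma 3 (Cancellation)** *Let a matched pair have defect $\sum_i\gamma_iz^{r_i}$, with integers $\gamma_i$ and positive rationals $r_i$, not necessarily distinct. The defect can be made zero by adding at most four switches per term, all of which may be chosen planar.*

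*If all exponents lie in $\frac1{2d}\mathbb Z\cap(0,4]$, then what is added to each side for a term $\gamma z^r$ may be chosen to be:*

- *(C1) a planar graph with $O(j\sqrt{|\gamma|}+d)$ edges, for any $j\mid4d$ with $r\ge2/j$;*
- *(C2) a graph with $O(\sqrt{|\gamma|}+d)$ vertices, if $r\ge2/d$;*
- *(C3) a planar graph with $O(\sqrt{|\gamma|}+d)$ vertices and cycle rank $O(d)$, if $r\ge2$.*

**Proof**: Matched graphs have the same order, so $\sum\gamma_i=0$. For any rational $r_*\ge\max r_i$, the defect therefore equals
$$\sum_i\gamma_iz^{r_i}(1-z^{r_*-r_i}).$$
Consider one term $\gamma z^r$, and choose $j$ with $r\ge2/j$. By Lagrange's theorem, $|\gamma|$ is a sum of at most four positive squares. For each such square $a^2$, take a pair representing $az^{1/j}$ and place it on a stem of length $r/2-1/j$. It now represents $az^{r/2}$.

Use this pair as both $(X,X')$ and $(Y,Y')$ in (2), with $t=(r_*-r)/2$. The switch has defect $a^2z^r(1-z^{r_*-r})$. Add it, reversed if $\gamma>0$. Doing this for every term cancels the defect.

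For the size bounds take $r_*=4$. Both stem lengths lie in $\frac1{4d}\mathbb Z\cap[0,2]$, so these stems have $O(d)$ edges. The three parts of Lemma 2 give (C1), (C2) with $j=d$, and (C3) with $j=1$. ∎

**Proof of the theorem**: Since the orders agree, $q_{A_i}-q_{A_1}$ is a sum of binomials $z^s-z^{s'}$ with $s,s'>0$. For each binomial, choose $j$ with $1/j\le\min(s,s')$ and a planar pair $(X,X')$ representing $z^{1/j}$. If $T,T'$ have lengths $s-1/j$ and $s'-1/j$, then
$$\big(T[X]+T'[X'],\ T[X']+T'[X]\big)$$
represents $z^s-z^{s'}$ and has the same blocks on both sides.

Adding these pairs makes $(A_1,A_i)$ matched, and Lemma 3 then removes its defect. We obtain planar graphs $V_i,V_i'$ with the same blocks, such that $(A_1+V_i,\ A_i+V_i')$ is matched with defect zero. Set $W_1=V_2+\dots+V_p$, and form $W_i$ by replacing the summand $V_i$ with $V_i'$. By (1), every $A_i+W_i$ is equivalent to $A_1+W_1$. ∎

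## 2 Proof of Theorem 2

Foster's identity [7] says that the resistances of the edges of a graph sum to $N-1$. If $c=0$, all resistances are at least one, so $m'=N-1$ and all three claims hold. Assume $c\ge1$.

We also use the variational formula
$$R(x,y)=\max_g\big(2g(x)-2g(y)-g^TLg\big).\tag{3}$$
For $g=\alpha e_x-\beta e_y$ we have $g^TLg\le(\deg x+1)\alpha^2+(\deg y+1)\beta^2$. Optimizing gives the bound of [8]:
$$R(x,y)\ge\frac1{\deg x+1}+\frac1{\deg y+1}.\tag{4}$$

**Lemma 4 (Close Pairs Need Large Degrees)** *Let $\Pi$ be a set of $e$ vertex pairs in a graph, with total resistance at most $N$. Then*
$$(2e)^{3/2}\le N\sum_x(\deg x+1),$$
*where the sum is over the vertices covered by $\Pi$.*

**Proof**: Assume $e>0$, and let $h_x$ count the pairs containing $x$. Summing over the $2e$ ordered versions $(x,y)$ of the pairs gives $\sum h_xh_y\le(2e)^2$. By AM–GM and symmetry, the geometric mean of $h_x$ over these ordered pairs is at most $\sqrt{2e}$. A second use of AM–GM gives
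$$\sum_x\sqrt{h_x}=\sum_{(x,y)}h_x^{-1/2}\ge(2e)^{3/4}.$$
By (4), $\sum_xh_x/(\deg x+1)\le N$. Cauchy–Schwarz finishes the proof. ∎

Fix a resistance-preserving bijection from the vertex pairs of $G'$ to those of $G$.

**Part (a)**: Apply Lemma 4 to the image of the edge set of $G'$. It gives $(2m')^{3/2}\le N(2m+N)$, which is (a).

**Part (b)**: Repeatedly delete leaves from $G$ to obtain its core, with degrees $\delta_x\ge2$. Resistances within the core are unchanged, and $\sum(\delta_x-2)=2(c-1)$. A pair containing a deleted vertex is separated by a bridge, so its resistance is at least one.

At most $N/\eta$ edges of $G'$ have resistance above $\eta$. The images of the others lie in the core. By (4), applied in the core, each of their endpoints has $\delta_x+1\ge1/\eta$. Hence $\delta_x+1\le(\delta_x-2)/(1-3\eta)$ for these endpoints. Applying Lemma 4 in the core now gives (b).

**Part (c)**: Let $B$ consist of the core vertices with $\delta_x\ge3$ and their core neighbors. Then
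$$|B|\le\sum_{\delta_x\ge3}(\delta_x+1)\le8(c-1).$$
If a core vertex $x$ is outside $B$, then $x$ and both its core neighbors have core degree two. Let $g$ be $1$ at $x$, $1/2$ at these neighbors, and $0$ elsewhere in the core. Its energy $g^TLg$ is at most one, so (3) gives $R(x,y)\ge1$ for every core vertex $y\neq x$ not adjacent to $x$.

Thus every nonadjacent pair of resistance less than one lies in $B$. Edge resistances are at most one, so Foster's identity for both graphs gives
$$c'=\sum_{xy\in E(G')}\big(1-R_{G'}(x,y)\big)\le\sum_{r\in\mathcal R(G)}(1-r)_+\le c+\binom{|B|}2\le32c^2.\qquad∎$$

## 3 Proof of Theorem 3

**Lemma 5 (Replacing Cliques by Leaves)** *Let $d\ge3$ and $k\mid\ell$. View $S=K_{2,d}$ as a stem of length $2/d$ between the vertices of its side of size two, and put*
$$A=\ell E+kS\Big[\tfrac{\ell(d-1)}kE\Big],\qquad A'=\ell E[K_d]+kS.$$
*This pair is matched and has order $1+\ell d+k(d+1)$. The graph $A$ is planar with cycle rank $k(d-1)$. The defect is*
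$$-\ell\tbinom d2z^{2/d}+\Delta_1+\Delta_2,$$
*where $\Delta_i$ has $O(1)$ terms, with exponents in $\frac1{2d}\mathbb Z\cap[i,4]$. The coefficients of $\Delta_1$ are $O(k\ell d^2)$, and those of $\Delta_2$ are $O\big(\ell^2d^2(1/k+1/d)\big)$.*

**Proof**: Both root polynomials equal $kq_S+\ell z+\ell(d-1)z^{1+2/d}$. The order, planarity and cycle rank follow from the construction. Each graph has $O(1)$ distinct resistances, all in $\frac1{2d}\mathbb Z\cap(0,4]$.

Sort vertex pairs by the number of bridges separating them. Pairs separated by no bridge lie in the common part $kS$ or in one of the cliques of $A'$. They give the first term of the defect. Pairs separated by one bridge have a vertex in $kS$, so there are $O(k\ell d^2)$ of them. They give $\Delta_1$.

The remaining pairs are separated by two bridges and give $\Delta_2$. Each graph has at most $\frac12\ell^2d^2$ such pairs. The number at resistance $2+4/d$ is $\frac12(1-1/k)\ell^2(d-1)^2$ in $A$, and $\binom\ell2(d-1)^2$ in $A'$. Since $\ell\ge k$, both numbers are $\frac12\ell^2d^2(1-O(1/k+1/d))$. This bounds every coefficient of $\Delta_2$. ∎

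**Proof of the theorem**: Take $k=1$ and apply Lemma 3. Use (C1) with $j=d$ for the first term, adding $O(\sqrt\ell\,d^2)$ edges. Use (C1) with $j=2$ for $\Delta_1$, adding $O(\sqrt\ell\,d)$ edges. Use (C3) for $\Delta_2$, adding $O(\ell d)$ vertices and cycle rank $O(d)$. All additions are planar, and the cliques of $A'$ remain blocks. ∎

## 4 Proof of Theorem 4

The switches of Lemma 3 lose a constant factor. To reach the exact constant, we cancel the main term with a more economical switch.

**Lemma 6 (Switch Through Many Hubs)** *Let $k\ge2$, let $k\mid d$, and suppose $a=d+d/k-k\ge2$. Let $F$ be a positive multiple of $ka$. There is a matched pair $(U,U')$ of order $O_k(F)$, with $Fa/2+O_k(F)$ edges on each side, whose defect is*
$$\Gamma\,(1-z^{2/k})(z^{1/d}-z^{1/k})^2,\qquad\text{where }\ \Gamma=\tfrac12(1-1/k)F^2.$$

**Proof**: Consider a graph of order $w$ made of a clique of $k$ *hubs* and some disjoint *outer* cliques, with every outer vertex joined to every hub. Its Laplacian has:

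- eigenvalue $s+k$ on zero-sum vectors supported on one outer clique of size $s$;
- eigenvalue $k$ on zero-sum vectors that vanish on the hubs and are constant on each outer clique;
- eigenvalue $w$ on zero-sum vectors that are constant on the set of all outer vertices.

For $x$ in an outer clique of size $s$, put
$$\rho_x=\frac{1-1/s}{s+k}+\frac1{sk}=\frac{k+1}{k(s+k)}.$$
Decomposing $e_x-e_y$ along these spaces gives the resistances:

| Pair $x,y$ | Resistance |
|---|---|
| same outer clique, of size $s$ | $2/(s+k)$ |
| different outer cliques | $\rho_x+\rho_y$ |
| $x$ outer and $y$ a hub | $\rho_x+(k-1)/(kw)$ |
| two hubs | $2/w$ |

In particular, $\rho_x=1/k$ when $s=1$, and $\rho_x=1/d$ when $s=a$.

Glue $k$ such graphs at a root that is an outer singleton in each. Give the $i$-th graph $F$ further outer vertices, of which $F_i$ lie in cliques of size $a$ and the rest are singletons. Define $U$ by $(F_i)=(F,0,\dots,0)$ and $U'$ by $(F_i)=(F/k,\dots,F/k)$. The size bounds follow.

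All constituents have the same order, and the total collection of cliques is the same in $U$ and $U'$. By the table, the pair is matched. Pairs containing a hub or the root contribute equally to $P_U$ and $P_{U'}$, as do pairs inside one outer clique.

Any other pair has resistance $\rho_x+\rho_y$ within one constituent, and $\rho_x+\rho_y+2/k$ across two. Put
$$\pi_i=Fz^{1/k}+F_i(z^{1/d}-z^{1/k}),$$
the sum of $z^{\rho_x}$ over the non-root outer vertices of the $i$-th constituent. Up to terms common to $U$ and $U'$, the polynomial $P$ is then $\frac12(1-z^{2/k})\sum_i\pi_i^2$. The sum $\sum F_i$ is the same on both sides, while $\sum F_i^2$ differs by $(1-1/k)F^2$. This gives the stated defect. ∎

**The asymptotic formula**: Suppose $c/\sqrt N\to\infty$ and $c=o(N^2)$. Then $N=o((Nc)^{2/3})$, so the upper bound follows from Theorem 2(b) with $\eta$ arbitrarily small.

For the lower bound, fix $0<\varepsilon<1$ and a large integer $k$. Choose a multiple $d$ of $k$, and then a multiple $F$ of $ka$, where $a=d+d/k-k$, such that
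$$d\sim(4c^2/N)^{1/3},\qquad F\sim(1-\varepsilon)(2Nc)^{1/3}.$$
This is possible because the hypotheses make $d\to\infty$ and $F/d\to\infty$. We have
$$F^2/d\sim(1-\varepsilon)^2N,\qquad Fd/2\sim(1-\varepsilon)c,\qquad F=o(\min(N,c)),\qquad d^2=o(c).$$

Let $\ell$ be the largest multiple of $k$ with $\ell\binom d2\le\Gamma$. Then $\ell\to\infty$ and $\ell d^2/2\sim\Gamma$. Add the pairs of Lemmas 5 and 6 to form $(A+U,\ A'+U')$. We cancel its defect by Lemma 3, in three groups.

- The two main terms at exponent $2/d$ leave a coefficient between $0$ and $kd^2$. Option (C2) adds $O_k(d)$ vertices, and hence $O_k(d^2)$ edges.
- The other terms from Lemma 6, and those of $\Delta_1$, have exponents at least $1/k$ and coefficients $O_k(F^2)$. Option (C1) with $j=2k$ adds $O_k(F)$ vertices and edges.
- For $\Delta_2$, option (C3) adds cycle rank $O(d)$ and $O(\ell d/\sqrt k+d)$ vertices. These two constants are absolute.

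The resulting equivalent graphs $G,G'$ satisfy
$$
\begin{aligned}
|V(G)|&\le\big(1+O(k^{-1/2})\big)(1-\varepsilon)^2N+o(N),\\
c(G)&\le(1+1/k)(1-\varepsilon)c+o(c),\\
c(G')&\ge\ell\tbinom{d-1}2\sim(1-1/k)(1-\varepsilon)^2\cdot\tfrac12(2Nc)^{2/3}.
\end{aligned}
$$
If $k$ is large in terms of $\varepsilon$, the first two quantities are eventually at most $N$ and $c$. Add leaves at both roots to reach order exactly $N$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves the formula.

**The uniform estimate**: For the upper bound, use Theorem 2(c) when $c^2\le N$, and Theorem 2(b) with $\eta=1/4$ otherwise.

If the lower bound failed, the ratio of $M(N,c)$ to the claimed order would tend to zero along a sequence with $c\ge1$. After passing to a subsequence, one of three cases holds, and each gives a contradiction.

- If $c$ is bounded or $c=\Omega(N^2)$, then $M(N,c)\ge c$ suffices.
- If $c\to\infty$ and $c=O(\sqrt N)$, apply Theorem 3 with $d=3$ and $\ell=\lfloor\theta c^2\rfloor$ for a small constant $\theta>0$. Padding with leaves gives $M(N,c)\ge\ell$.
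- If $c/\sqrt N\to\infty$ and $c=o(N^2)$, the asymptotic formula applies. ∎

## 5 Proof of Theorem 5

In this section constants may depend on $k$. Put $\sigma=k+1$.

**Blowing up**: Form $\widehat H$ by replacing each vertex of $H$ with a clique $K_k$, its *fibre*, and each edge with a complete bipartite graph between fibres. If $H$ has an edge, then $\widehat H$ is $k$-connected.

On vectors that are constant on fibres, the new Laplacian acts as $kL$. On zero-sum vectors supported on the fibre of $x$, it has eigenvalue $k(\deg x+1)$. Put $w_x=(k-1)/(\deg x+1)$. It follows that $k^2R_{\widehat H}$ equals $R_H(x,y)+w_x+w_y$ between the fibres of $x\neq y$, and equals $2k/(\deg x+1)$ within the fibre of $x$.

Redefine $q_H=\sum_{x\ne o}z^{R(o,x)+w_x}$. Redefine $P_H$ as the sum of $z^{k^2R_{\widehat H}}$ over pairs avoiding the root fibre. Then $q$ is additive, and
$$P_{H+K}=P_H+P_K+k^2q_Hq_K.$$

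We use only *balanced* pairs, meaning that the two roots have equal degree. Placing a balanced pair on a stem gives the stem the same degrees on both sides, so it still multiplies the represented polynomial by $z^t$. Likewise, the derivation of (2) applies to balanced pairs, with an extra factor $k^2$. A balanced matched pair of defect zero has equivalent blow-ups.

**Monomials**: The polynomials represented by balanced pairs form an additive group $I$, closed under multiplication by $z^t$ for rational $t\ge0$. We have $q_{K_i}=(i-1)z^{\sigma/i}$. With $\mu=(3\sigma-1)(6\sigma-1)$, the balanced pair
$$\big((6\sigma-1)K_{3\sigma},\ (3\sigma-1)K_{6\sigma}\big)$$
represents $\mu(z^{1/3}-z^{1/6})$. So the monomials $\mu z^s$ with $s\in\frac16\mathbb Z_{>0}$ are all congruent modulo $I$.

The balanced pair $(E[E],E)$ represents $z^{(k+2)/3}+z^{(k+3)/2}-z^{(k+1)/2}$. Its coefficients sum to one, so all those monomials lie in $I$. For each such $s$, fix a balanced pair $(Z_s,Z_s')$ representing $\mu z^s$.

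Now the balanced pair
$$\big(\mu K_i+(i-1)Z_{\sigma/2},\ \ \mu(i-1)E+(i-1)Z'_{\sigma/2}\big)$$
represents $\mu(i-1)z^{\sigma/i}$. Take $i=2\sigma j+a$ with $0\le a\le j$, and place the pair on a stem of length $(\sigma j+a)/(ij)$. The result represents $\mu(i-1)z^{1/j}$ and has $O(j^2)$ edges. Subtracting the case $a=0$ gives $\mu az^{1/j}$. Summing such pairs shows that, for all $a,j\ge1$,
$$\mu az^{1/j}\text{ is represented by a balanced pair with }O(aj+j^2)\text{ edges.}\tag{5}$$

**The starting pair**: Let $d$ be a large multiple of $\sigma$. Put $\ell=\mu d^2$, $b=d^2(d-1)$ and $s=1+\sigma/2$. Let $S=K_{2,2d/\sigma}$, a stem of length $\sigma/d$. Define
$$
\begin{aligned}
A&=\ell E[(d-1)E]+bZ'_s+S[bZ_1+pE],\\
A'&=\ell E[K_d]+bZ_s+S[bZ'_1+pE].
\end{aligned}
$$
Here $0\le p<d(d+1)$ is chosen so that $D=1+\deg(\text{tip of }S)$ is divisible by $d(d+1)$. The pair is balanced. It is also matched, because $\ell(d-1)=\mu b$ and so
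$$q_A-q_{A'}=\mu b(z^s-z^{1+\sigma/d})-\mu bz^s+\mu bz^{1+\sigma/d}=0.$$
The graph $A$ has $\Theta(d^3)$ vertices and edges, while $A'$ has $\Omega(d^4)$ edges.

Every non-root degree is bounded or belongs to $\{d-1,d,D-1\}$. The defect has $O(1)$ terms, with coefficients $O(d^6)$. Its exponents are bounded and have a common denominator of size $O(D)=O(d^3)$.

There is a constant $j_0$ such that a vertex pair has exponent at least $2/j_0$ whenever it meets the fibre of a bounded-degree vertex, or its underlying vertices are separated by a bridge. Pairs within the fibre of a vertex of degree $d$ or $D-1$ contribute equally on both sides. The only remaining pairs lie over a single clique $K_d$ of $A'$. There are $O(d^4)$ of them, each with exponent at least $2/d$.

**Cancellation**: Take the sum of $k^2\mu^2$ copies of $(A,A')$, so that each term $\gamma z^r$ of the defect becomes $k^2\mu^2\gamma z^r$. Follow the proof of Lemma 3 with a constant integer $r_*$, writing $|\gamma|$ as a sum of squares $a^2$ and using (5) in place of Lemma 2. Each switch has defect $k^2\mu^2a^2z^r(1-z^{r_*-r})$, as required.

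For $r\ge2/j_0$ use $j=j_0$, where $a=O(d^3)$. For the other terms use $j=d$, where $a=O(d^2)$. In both cases (5) costs $O(d^3)$ edges. The two additional stems have bounded lengths with denominators $O(d^3)$, so they too have $O(d^3)$ edges by Lemma 1.

We obtain a balanced matched pair of defect zero and order $\Theta(d^3)$, with $O(d^3)$ edges on one side and $\Omega(d^4)$ on the other. Its blow-ups prove the theorem. ∎
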